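\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the MISE expansion for hazard rate estimation with associated kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Breuil and Kaakaï, the expansion of the mean integrated square error (MISE) of the hazard rate estimator with an associated kernel. Since the ranks of a sample are a permutation of $1,\dots,m$, their reciprocals add up to about $\log m$. This gives a pathwise inequality which reduces the estimator to an average of independent variables, even when the kernel has unbounded support. The proof uses neither the exact variance of the estimator, nor asymptotics of binomial sums, nor martingales, and three hypotheses of the theorem turn out to be unnecessary. We also correct a few points of the statement, and obtain asymptotic normality by the same method.
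\end{abstract}

\section{Introduction}

The hazard rate of a lifetime measures the instantaneous risk of death or failure among the individuals still alive. A standard way to estimate it from i.i.d.\ observations $\tau_1,\dots,\tau_m$ is to smooth the jumps of the Nelson--Aalen estimator:
\begin{equation}\label{eq:estimator}
 \hat k_m(t)=\sum_{i=1}^m\frac{\kappa_{t,b}(\tau_i)}{Y_i},
 \qquad Y_i=\#\{j:\tau_j\ge\tau_i\}.
\end{equation}
Here $\kappa_{t,b}$ is a probability density which concentrates at $t$ as the bandwidth $b$ tends to $0$. The difficulty in studying \eqref{eq:estimator} comes from the ranks $Y_i$. They make the terms dependent, and they give large weights to the last observations.

For convolution kernels, there are three classical ways around this difficulty. Watson and Leadbetter \cite{WL} and Tanner and Wong \cite{TW} compute the variance exactly and then study the resulting expression. Ramlau-Hansen \cite{RH} uses the martingale theory of counting processes, see also \cite{ABGK}. The third way is to approximate the estimator by a sum of independent variables, as in Lo, Mack and Wang \cite{LMW} or Bouaziz, Comte and Guilloux \cite{BCG}.

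Convolution kernels are biased near the origin, which motivates kernels whose shape varies with $t$, called associated kernels. An example is Chen's Gamma kernel \cite{Chen}, applied to hazard rates in \cite{BEM}. Breuil and Kaakaï \cite{BK} treat a general associated kernel, and their main theorem \cite[Theorem~3.2]{BK} is an expansion of the MISE. Their proof, the only one we know in this generality, follows the first route. The mean is computed from the intensity of the counting process. The variance is given by \cite[Theorem~1]{TW} as an integrated binomial sum plus a double integral, and these are controlled by adapting Lemmas~6, 11 and~12 of \cite{WL}.

In this paper, we follow the third route and compare $\hat k_m$ with the pseudo-estimator
\begin{equation}\label{eq:pseudo}
 \tilde k_m(t)=\frac1m\sum_{i=1}^m\frac{\kappa_{t,b}(\tau_i)}{S(\tau_i)},
\end{equation}
where $S$ is the true survival function. The pseudo-estimator, and the use of the empirical distribution function to compare it with $\hat k_m$, are not ours. They appear in \cite{BCG} for compactly supported kernels, and in \cite[Section~4]{BK} for bandwidth selection. In the latter, the tail of the kernel is handled through the bound $Y_i\ge1$. This loses a factor $m$, which is paid for with an exponential tail assumption and an upper bound on the bandwidth, neither of which is available in the main theorem. Our observation is that the identity $\sum_i1/Y_i=1+\frac12+\dots+\frac1m$ reduces the loss to a logarithm, which the remainder of the expansion absorbs. The dependence is then removed by the one-line inequality \eqref{eq:key}, and what is left is the bias and the variance of an i.i.d.\ average. The only result we quote in the proof is the Dvoretzky--Kiefer--Wolfowitz inequality.

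Section~\ref{sec:settings} gives the definitions and assumptions. The results are stated and then proved in Section~\ref{sec:results}. The statement printed in \cite{BK} needs a sign correction and three clarifications. They are listed in Remark~\ref{rem:compare}, and the Appendix shows that each is necessary.

\section{Settings}\label{sec:settings}

\subsection{Hazard rate kernel estimation}

The variables $\tau_1,\dots,\tau_m$ are i.i.d.\ on $\R_+$ with a continuous hazard rate $k$. Their survival function and density are
\[
 S(t)=1-F(t)=e^{-\int_0^tk(u)\dd u}>0,\qquad f=kS.
\]
Almost surely there are no ties, so that $(Y_1,\dots,Y_m)$ is a permutation of $(1,\dots,m)$.

\begin{definition}[Hölder class]
Let $\beta,L>0$ and $l=\lfloor\beta\rfloor$. We write $k\in\Sigma(\beta,L)$ if $k\in C^l(\R_+)$ and $|k^{(l)}(y)-k^{(l)}(t)|\le L|y-t|^{\beta-l}$ for all $y\ne t$.
\end{definition}

Let $D_m=\sup_y|m^{-1}\#\{j:\tau_j\ge y\}-S(y)|$ be the Kolmogorov--Smirnov statistic. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW}, with the constant of \cite{Massart}, states that
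\begin{equation}\label{eq:DKW}
 \PP(D_m>x)\le2e^{-2mx^2}\qquad\text{for all }m\ge1,\ x>0.
\end{equation}

\subsection{Continuous associated kernels}

We fix a nonempty compact set $I\subset\R_+$ and $\gamma>0$, and we write $h=b^\gamma$. The inequalities assumed below are required for all $t\in I$ and all $b\le b_0$, for some $b_0>0$, with constants that do not depend on $t$ or $b$.

\begin{definition}[Associated kernel]
An associated kernel is a family of probability densities $\kappa_{t,b}$ on $\R_+$, with $\kappa_{t,b}(y)$ measurable in $(t,y)$, such that a variable $Z_{t,b}$ with density $\kappa_{t,b}$ tends to $t$ in $L^2$ as $b\to0$, for each $t\in I$.
\end{definition}

\begin{definition}[Order]
The kernel is of order $(\beta,\gamma)$ if, for some constant $C_0$,
\begin{align}
 |\E[(Z_{t,b}-t)^s]|&\le C_0h^\beta,\qquad 1\le s\le l,\label{eq:order}\\
 \E[|Z_{t,b}-t|^l]&\le C_0h^\beta.\label{eq:absolute}
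\end{align}
\end{definition}

\paragraph{Assumptions} We keep the numbering of \cite{BK}. The first assumption concerns a given point $t$ and serves only for the bias. The third compares the tail of the kernel with that of the data.

\begin{assumption}\label{A1}
For every $\eta>0$, $\ \E\big[|Z_{t,b}-\E Z_{t,b}|^\beta\,\one_{\{|Z_{t,b}-\E Z_{t,b}|>\eta\}}\big]=o(h^\beta)$ as $b\to0$.
\end{assumption}

\begin{assumption}\label{A2}
There is $C_1>0$ such that $\kappa_{t,b}(y)\le C_1/h$ for all $y$.
\end{assumption}

\begin{assumption}\label{A3}
There are $\lambda,G>0$ such that $\kappa_{t,b}(y)\le G\,S(y)$ for all $y>t+\lambda$.
\end{assumption}

\begin{remark}\label{rem:beta}
Assumption~\ref{A2} gives $\PP(|Z_{t,b}-t|\le h/(4C_1))\le\frac12$, and hence $\E|Z_{t,b}-t|^n\ge\frac12(h/(4C_1))^n$ for $n\ge0$. A bound $\E|Z_{t,b}-t|^n=O(h^\beta)$ thus forces $\beta\le n$. In particular, \eqref{eq:absolute} forces $\beta=l$. If $\beta\ge2$, then \eqref{eq:order} with $s=2$ already forces $\beta=2$, and it coincides with \eqref{eq:absolute}. So the framework of \cite{BK} concerns $\beta\in\{1,2\}$, as one expects for nonnegative kernels. Non-integer $\beta$ is discussed in Remark~\ref{rem:noninteger}.
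\end{remark}

\section{Convergence results}\label{sec:results}

From now on $(\kappa_{t,b})$ is an associated kernel, $b=b_m$ and $h=b_m^\gamma$, with
\[
 b_m\to0\qquad\text{and}\qquad mb_m^\gamma\to+\infty .
\]
``Uniformly'' means uniformly in $t\in I$ and in all sufficiently large $m$. The leading terms of the bias and of the variance are
\[
 B_m(t)=\sum_{s=1}^l\frac{k^{(s)}(t)}{s!}\,\E[(Z_{t,b_m}-t)^s],
 \qquad
 V_m(t)=\frac{\alpha_{b_m}(t)}m\,\frac{k(t)}{1-F(t)},
\]
where $\alpha_b(t)=\int\kappa_{t,b}(y)^2\dd y$.

\subsection{Convergence of the mean integrated square error}\label{sec:MISE}

We begin by comparing the estimator with the pseudo-estimator \eqref{eq:pseudo}. All the proofs are in Section~\ref{sec:proofs}.

\begin{prop}[Comparison]\label{prop:comparison}
Under \ref{A2} and \ref{A3}, we have uniformly
\[
 \E\big[(\hat k_m(t)-\tilde k_m(t))^2\big]=O\big((\log m)^3/m\big).
\]
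\end{prop}

The next two propositions concern only the i.i.d.\ average $\tilde k_m$.

\begin{prop}[Bias]\label{prop:bias}
Let $k\in\Sigma(\beta,L)$, and let the kernel be of order $(\beta,\gamma)$ and satisfy \ref{A2}. Then
\[
 \E[\tilde k_m(t)]-k(t)=B_m(t)+h^\beta r_m(t),
\]
where $r_m$ is uniformly bounded and $r_m(t)\to0$ at each $t\in I$ at which \ref{A1} holds.
\end{prop}

\begin{prop}[Variance]\label{prop:variance}
Under \ref{A2} and \ref{A3},
\[
 \Var(\tilde k_m(t))=V_m(t)+\frac{v_m(t)}{mh},
\]
where $v_m$ is uniformly bounded and $v_m(t)\to0$ at each $t\in I$.
\end{prop}

Together, they give the main theorem.

\begin{thm}[MISE convergence]\label{thm:main}
Let $k\in\Sigma(\beta,L)$ for some $\beta>0$. Let the kernel be of order $(\beta,\gamma)$, satisfy \ref{A2} and \ref{A3}, and satisfy \ref{A1} at almost every $t\in I$. Then
\begin{equation}\label{eq:MISE}
 \E\Big[\int_I(\hat k_m(t)-k(t))^2\dd t\Big]
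 =\int_IB_m(t)^2\dd t+\int_IV_m(t)\dd t+o(b_m^{2\gamma\beta})+o(m^{-1}b_m^{-\gamma}).
\end{equation}
The same expansion holds without the integrals at each $t\in I$ at which \ref{A1} holds. The choice $b_m^\gamma=Cm^{-1/(2\beta+1)}$ balances the two orders and gives the rate $O(m^{-2\beta/(2\beta+1)})$.
\end{thm}

\begin{remark}\label{rem:compare}
This is Theorem~3.2 of \cite{BK}, together with its pointwise version, Theorem~3.1 there. We do not need $k$ to be bounded, nor their Assumptions A4 (integrable envelopes) and A5 (lower bounds on $\int\kappa_{t,b}^2$ and $\int\kappa_{t,b}^3$). The other hypotheses are imposed only for $t\in I$, where the locally bounded constants of \cite{BK} are bounded. The bound \eqref{eq:order} is two-sided, in accordance with the comment following their Definition~2.4. The remaining differences are the following, and Appendix~\ref{app:examples} shows that none can be avoided.
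\begin{enumerate}
\item[(a)] In \cite{BK}, the moments in $B_m$ are printed with absolute values. This does not change $B_m^2$ if $\beta=1$, or if $\E Z_{t,b}\ge t$ as for the Gamma kernel. In general the signs must be kept.
\item[(b)] The bound \eqref{eq:absolute} is not displayed in their definition of the order, but it is used as part of that definition in the proofs of their Lemma~2.1 and Proposition~3.2. It is automatic for $\beta\ge2$, by Remark~\ref{rem:beta}.
\item[(c)] The threshold $b_0$ in \ref{A3} is understood to be the same for all $t\in I$.
\item[(d)] They assume \ref{A1} in the interior of $I$. This implies our hypothesis when $I$ is an interval, or more generally when its boundary has measure zero.
\end{enumerate}
\end{remark}

\subsection{Asymptotic normality}

A slightly more careful comparison gives the central limit theorem. The proof is in Appendix~\ref{app:CLT}.

\begin{thm}[Asymptotic normality]\label{thm:CLT}
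Assume \ref{A2} and \ref{A3}. Let $t\in I$ satisfy $k(t)>0$ and $\liminf_m b_m^\gamma\alpha_{b_m}(t)>0$. Then $\Var(\hat k_m(t))\sim V_m(t)$ and
\[
 \frac{\hat k_m(t)-\E[\hat k_m(t)]}{\sqrt{\Var(\hat k_m(t))}}\xrightarrow[m\to+\infty]{\mathcal L}\mathcal N(0,1).
\]
\end{thm}

This corresponds to \cite[Theorem~3.3]{BK}, proved there by Hájek's projection method. That proof also uses \ref{A3} and $k(t)>0$, although the statement does not list them.

\subsection{Proofs of Section \ref{sec:MISE}}\label{sec:proofs}

We take $m\ge3$ so large that $b_m\le b_0$ and $1/m\le h\le1$. The letter $C$ denotes constants independent of $m$ and of $t\in I$. We write $\kappa$, $Z$, $\hat k$, $\tilde k$ for $\kappa_{t,b_m}$, $Z_{t,b_m}$, $\hat k_m(t)$, $\tilde k_m(t)$, and set $w=\kappa/S$. Then $\tilde k=\frac1m\sum_iw(\tau_i)$ and, as $f=kS$,
\[
 \E\tilde k=\int wf=\int\kappa k=\E[k(Z)].
\]

\subsubsection{Proof of Proposition \ref{prop:comparison}}

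\textbf{Step 1.} Let $T=\max I+\lambda$ and $K=\max(1/S(T),G)$. We have $w\le\kappa/S(T)$ on $[0,T]$, and $w\le G$ on $(T,\infty)$ by \ref{A3}. With \ref{A2}, this gives
\begin{equation}\label{eq:basic}
 w\le K(\kappa+1)\le\frac Ch,\qquad
 \E\tilde k\le\max_{[0,T]}k+G,\qquad
 \Var(\tilde k)\le\frac{\sup w}m\,\E\tilde k\le\frac C{mh}.
\end{equation}
In particular $\E[\tilde k^2]\le C$.

\medskip\noindent
\textbf{Step 2.} Let $\Delta=\hat k-\tilde k$. Since the $Y_i$ are a permutation of $1,\dots,m$, the sum $H_m=\sum_i1/Y_i$ is deterministic and at most $1+\log m$. As $|S(\tau_i)-Y_i/m|\le D_m$, we get
\begin{equation}\label{eq:key}
 |\Delta|=\Big|\sum_{i=1}^m\frac{w(\tau_i)}{Y_i}\Big(S(\tau_i)-\frac{Y_i}m\Big)\Big|
 \le KD_m\sum_{i=1}^m\frac{\kappa(\tau_i)+1}{Y_i}
 =KD_m(\hat k+H_m).
\end{equation}

\noindent
\textbf{Step 3.} Let $\delta=\sqrt{2(\log m)/m}$, with $m$ so large that $K\delta\le\frac12$. On $\{D_m\le\delta\}$, inserting $\hat k\le\tilde k+|\Delta|$ in \eqref{eq:key} gives $|\Delta|\le2K\delta(\tilde k+H_m)$. The complementary event has probability at most $2m^{-4}$ by \eqref{eq:DKW}. On it, \eqref{eq:key} gives $|\Delta|\le CmH_m$, because $D_m\le1$ and $\hat k\le C_1H_m/h\le C_1mH_m$. Hence
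\[
 \E[\Delta^2]\le8K^2\delta^2\big(\E[\tilde k^2]+H_m^2\big)+\frac{CH_m^2}{m^2}\le C\,\frac{(\log m)^3}m,
\]
as claimed. \qed

\subsubsection{Proof of Proposition \ref{prop:bias}}

By Remark~\ref{rem:beta}, $\beta=l$. Let $\omega_t(\eta)=\sup_{|y-t|\le\eta}|k^{(l)}(y)-k^{(l)}(t)|$, which is at most $L$ and tends to $0$ with $\eta$. Taylor's formula at $t$ gives
\[
 h^\beta|r_m(t)|=\big|\E[k(Z)]-k(t)-B_m(t)\big|\le\E\big[\omega_t(|Z-t|)\,|Z-t|^\beta\big].
\]
By \eqref{eq:absolute}, it follows that $|r_m(t)|\le LC_0$ and that, for every $\eta>0$,
\[
 |r_m(t)|\le C_0\,\omega_t(\eta)+Lh^{-\beta}\,\E\big[|Z-t|^\beta\one_{\{|Z-t|>\eta\}}\big].
\]
For large $m$ we have $|\E Z-t|\le\eta/2$, and then $|Z-t|>\eta$ implies $|Z-\E Z|\ge|Z-t|/2>\eta/2$. So the last term tends to $0$ if \ref{A1} holds at $t$. We conclude by letting $\eta\to0$. \qed

\subsubsection{Proof of Proposition \ref{prop:variance}}

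Let $g=k/S$, a continuous function. Since $m\Var(\tilde k)=\int\kappa^2g-(\E\tilde k)^2$, we have
\[
 v_m(t)=h\int\kappa(y)^2\big(g(y)-g(t)\big)\dd y-h\,(\E\tilde k)^2.
\]
On $(T,\infty)$, \ref{A3} gives $\kappa^2g=w^2f\le G^2f$ and $\kappa^2\le G\kappa$. On $[0,T]$, we use $h\kappa\le C_1$. With \eqref{eq:basic}, we obtain
\[
 |v_m(t)|\le C_1\,\E\big[|g(Z)-g(t)|\one_{\{Z\le T\}}\big]+Ch.
\]
The variable under the expectation is at most $\max_{[0,T]}g$, and it tends to $0$ in probability because $Z\to t$. Both claims follow. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

Let $\varepsilon_m=h^{2\beta}+(mh)^{-1}$. Whether $h$ is larger or smaller than $m^{-1/(2\beta+1)}$, we have $\varepsilon_m\ge m^{-2\beta/(2\beta+1)}$. Proposition~\ref{prop:comparison} thus gives $\E[\Delta^2]=o(\varepsilon_m)$ uniformly.

We have $|B_m|\le Ch^\beta$ by \eqref{eq:order}, and $V_m\le C/(mh)$ by \ref{A2}. By Propositions~\ref{prop:bias} and~\ref{prop:variance},
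\[
 e_m(t):=\E[(\tilde k-k(t))^2]=\big(B_m(t)+h^\beta r_m(t)\big)^2+V_m(t)+\frac{v_m(t)}{mh}\le C\varepsilon_m.
\]
By the Cauchy--Schwarz inequality, $\E[(\hat k-k(t))^2]$ differs from $e_m(t)$ by at most $\E[\Delta^2]+2\sqrt{e_m(t)\E[\Delta^2]}$, which is uniformly $o(\varepsilon_m)$. Therefore
\[
 \varepsilon_m^{-1}\big|\E[(\hat k-k(t))^2]-B_m(t)^2-V_m(t)\big|\le C|r_m(t)|+|v_m(t)|+o(1),
\]
with a uniform $o(1)$. The right-hand side is uniformly bounded, and tends to $0$ wherever \ref{A1} holds. This is the pointwise expansion, and \eqref{eq:MISE} follows by Fubini's theorem and dominated convergence. In particular the MISE is $O(\varepsilon_m)$, which gives the rate. \qed

\begin{remark}\label{rem:noninteger}
To allow non-integer $\beta$, one can replace \eqref{eq:absolute} by $\E|Z_{t,b}-t|^\beta\le C_0h^\beta$. The Taylor remainder of $k\in\Sigma(\beta,L)$ is at most $L|y-t|^\beta$, so $\E[k(Z)]-k(t)$ is still uniformly $O(h^\beta)$. The proof above then gives, without \ref{A1}, the same rate and the expansion \eqref{eq:MISE} with $\E[k(Z_{t,b_m})]-k(t)$ in place of $B_m(t)$. With $B_m(t)$ itself, the expansion is false for non-integer $\beta$, see Appendix~\ref{app:examples}(b).
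\end{remark}

\section{Concluding remarks}

The dependence between the terms of the estimator enters the proof only through \eqref{eq:key}. Once it is removed, the computation is that of a kernel density estimator with weight $1/S$. All the remainders are bounded uniformly on $I$, so that no regularity of the kernel in $t$ is needed to integrate them. We have not revisited the oracle inequalities of \cite[Section~4]{BK}. Since \eqref{eq:key} holds for all points and all bandwidths with the same variable $D_m$, it may also be useful there.

\appendix
\section{Appendix}

Nothing in this Appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Necessity of the changes listed in Remark \ref{rem:compare}}\label{app:examples}

Let $\varphi(u)=(1-|u|)_+$, a centred density of variance $1/6$, and let $\varphi_a(u)=\varphi(u/a)/a$. We take $\gamma=1$ and $b=m^{-1/(2\beta+1)}$, so that $\varepsilon_m=2b^{2\beta}$. Unless stated otherwise, $\beta=2$, $I=[1,2]$ and $k(t)=1+e^{-t}$, a function which lies in every $\Sigma(\beta,1)$. Apart from the point under discussion, each example satisfies on $I$, for small $b$, all the hypotheses of \cite[Theorem~3.2]{BK}. The letter $c$ denotes positive constants.

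\paragraph{(a) Signs.} Let $\kappa_{t,b}(y)=\varphi_b(y-t+b^2/12)$. Then $\E[Z-t]=-b^2/12$ and $\E[(Z-t)^2]=b^2/6+O(b^4)$. Hence $B_m(t)=e^{-t}b^2/6+O(b^4)$, whereas the sum with absolute values is $O(b^4)$. The two expansions differ by at least $c\,\varepsilon_m$, and by Theorem~\ref{thm:main} the signed one is correct.

\paragraph{(b) The absolute moment.} Let $0<\beta<2$, $a=b^{\beta/4}$ and $\kappa_{t,b}(y)=\frac12\varphi_b(y-t)+\frac12\varphi_a(y-t)$. By symmetry, \eqref{eq:order} holds and $B_m=0$. However,
\[
 \E[k(Z)]-k(t)=e^{-t}\,\E[\cosh(Z-t)-1]\ge e^{-t}a^2/24 .
\]
By Proposition~\ref{prop:comparison}, the MISE is at least $c\,b^\beta$ for large $m$. So even the rate fails if \eqref{eq:absolute} is dropped.

For non-integer $\beta<2$, the expansion also fails under the condition of Remark~\ref{rem:noninteger}. Let $\kappa_{t,b}(y)=\varphi_b(y-t)$ and $k(t)=1+\sum_{j\ge0}2^{-j\beta}(1+\cos(2^{j+1}\pi t))$. This Weierstrass function is in $\Sigma(\beta,L)$ for some $L$, as one sees by splitting the series at $2^j\approx1/|y-t|$. Smoothing multiplies the $j$-th cosine by $(\sin(\pi2^jb)/(\pi2^jb))^2$, which is at most $\pi^{-2}$ for the index $j$ such that $1\le2^jb<2$. By Parseval's identity, $\int_I(\E[k(Z)]-k(t))^2\dd t\ge c\,b^{2\beta}$. Since $B_m=0$, Remark~\ref{rem:noninteger} shows that \eqref{eq:MISE} fails.

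\paragraph{(c) The threshold $b_0$.} Let $k=1$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[2,3]$ and to $0$ outside $[1,4]$. Set
\[
 \kappa_{t,b}(y)=(1-p)\,\varphi_b(y-t)+p\,\varphi_{b^4}\big(y-5\log(1/b)\big),\qquad p=b^3\chi\big((t-1)/b\big).
\]
The order conditions and \ref{A2} hold uniformly. For fixed $t$ we have $p=0$ when $b$ is small, so \ref{A1} holds, and \ref{A3} holds with a threshold depending on $t$. Now $5\log(1/b)=\log m$, and the density $me^{-y}(1-e^{-y})^{m-1}$ of the largest observation is at least $c$ for $|y-\log m|\le1$ and large $m$. With probability at least $c\,b^4$, this observation is within $b^4/2$ of $\log m$. In that case $\hat k_m\ge1/(2b)$ on $[1+2b,1+3b]$. The MISE is thus at least $c\,b^3$, and not $O(b^4)$.

\paragraph{(d) The boundary of $I$.} Let $I\subset[1,2]$ be compact, with positive measure and empty interior. Let $\kappa_{t,b}(y)=(1-b^2)\varphi_b(y-t)+b^2\varphi_b(y-t-1)$. Then
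\[
 B_m(t)=-\tfrac5{12}e^{-t}b^2,\qquad
 \E[k(Z)]-k(t)=-\big(\tfrac{11}{12}-\tfrac1e\big)e^{-t}b^2+O(b^4),
\]
and Remark~\ref{rem:noninteger} shows that \eqref{eq:MISE} fails.

\subsection{Proof of asymptotic normality}\label{app:CLT}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
We keep the notation of Section~\ref{sec:proofs}.

\textbf{Step 1.} The variables $S(\tau_i)$ are i.i.d.\ uniform on $[0,1]$. If $U_{(1)}<\dots<U_{(m)}$ are their order statistics, then $S(\tau_i)=U_{(Y_i)}$. Using $D_m$ in \eqref{eq:key} only for the terms containing $\kappa(\tau_i)$, we obtain
\[
 |\Delta|\le K(D_m\hat k+R_m),\qquad R_m=\sum_{j=1}^m\frac{|U_{(j)}-j/m|}j .
\]
The variable $U_{(j)}$ has mean $j/(m+1)$ and variance $\frac{j(m+1-j)}{(m+1)^2(m+2)}$, so that $\E[(U_{(j)}-j/m)^2]\le2j/m^2$. Minkowski's inequality gives $\E[R_m^2]\le8/m$. Integrating \eqref{eq:DKW} gives $\E[D_m^2]\le1/m$.

\textbf{Step 2.} As in Step~3 of the proof of Proposition~\ref{prop:comparison}, on $\{D_m\le\delta\}$ we have
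\[
 |\Delta|\le2K(D_m\tilde k+R_m)\le2K\big(D_m\,\E\tilde k+\delta\,|\tilde k-\E\tilde k|+R_m\big).
\]
Treating the complementary event as before and using \eqref{eq:basic}, we get
\[
 \E[\Delta^2]\le C\Big(\frac1m+\frac{\delta^2}{mh}+\frac{H_m^2}{m^2}\Big)=o\Big(\frac1{mh}\Big).
\]

\textbf{Step 3.} By Proposition~\ref{prop:variance} and the hypotheses, $\Var(\tilde k)\sim V_m(t)\ge c/(mh)$ for some $c>0$. The independent summands $w(\tau_i)/m$ of $\tilde k$ are bounded by $C/(mh)=o(\Var(\tilde k)^{1/2})$. Lindeberg's condition therefore holds, and the standardized $\tilde k$ tends in law to $\mathcal N(0,1)$. Since $\Var(\Delta)=o(\Var(\tilde k))$ by Step~2, both the variance equivalent and the limit law carry over to $\hat k$.
\end{proof}

\end{document}
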